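# Cautious Monotonicity and Nearest Cases in Case-Based Reasoning with Abstract Argumentation (with Appendix)

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-based reasoning with abstract argumentation (AA-CBR) *follows nearest cases*: on a coherent casebase, if the most specific relevant precedents agree, their outcome is predicted. It is not cautiously monotonic, and Paulino-Passos and Toni gave a variant that is. We show that their variant no longer follows nearest cases. Indeed, with four features, no variant can have both properties if it selects past cases and attacks along the specificity order, independently of the new case. We then give a variant, dAA-CBR, that has both. This holds for two outcomes, every partial order with a least element, and every finite casebase, coherent or not. The variant is also cumulative and rationally monotonic, satisfies Loop, and has a unique concise subset for every casebase.

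Further, we determine all classifiers with both properties among those that depend only on the labelled order of the relevant cases. For any finite number of outcomes, and on any domain containing all finite partial orders, they are exactly the classifiers that discard unsurprising cases and then obey the relevant case that is highest in one fixed ranking of order types.

## 1 Introduction

*Case-based reasoning (CBR)* decides a new problem by comparing it with problems decided before. In AA-CBR (Čyras, Satoh, and Toni 2016; Cocarascu et al. 2020) the comparison is a debate in the sense of *abstract argumentation* (Dung 1995). Past cases attack less specific cases with the opposite outcome, the new case attacks what is irrelevant to it, and the status of a default argument gives the prediction.

Two requirements have guided the study of this model. The first is that it should *follow nearest cases*: when all maximally specific relevant cases have the same outcome, that outcome is predicted. The regular version AA-CBR$_\succeq$ does so on coherent casebases (Paulino-Passos and Toni 2020), and a later extension with preferences was designed to do so too (Gould et al. 2024). The second is *cautious monotonicity*: recording one of the model's own predictions as a past case should change no prediction.

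Paulino-Passos and Toni (2021) showed that AA-CBR$_\succeq$ fails the second requirement. Their main theorem gives a variant, cAA-CBR$_\succeq$, that is cautiously monotonic, cumulative and rationally monotonic, and that tolerates incoherent casebases. To our knowledge it remains the strongest result of this kind for AA-CBR. We show that the variant gives up the first requirement, and we improve on the theorem in three ways.

1. **Both requirements can be met.** For two outcomes and any partial order with a least element, we give a variant dAA-CBR that has all the non-monotonicity properties above and also follows nearest cases, on all finite casebases (Theorem 19). It is computed by an acyclic argumentation framework on a unique concise subset, found in quadratic time (Theorems 16 and 18). It satisfies the postulate Loop, which we also establish for cAA-CBR$_\succeq$ (Theorem 11).

2. **We find all structural ways of meeting them.** A classifier is *structural* if, like both earlier models, it sees only the order and the outcomes of the relevant cases. Suppose that the domain contains all finite partial orders, as do the finite sets of features drawn from an infinite supply. Then, for any finite set of outcomes, the structural classifiers meeting both requirements are exactly the *priority classifiers* (Theorem 9). With two outcomes there are continuum many, and all agree with dAA-CBR on coherent tree-like casebases (Corollary 10 and Theorem 20).

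3. **The attacks have to change.** Already with four features, both requirements cannot be met by selecting, independently of the new case, some past cases and some attacks along the specificity order (Theorem 13).

The decision rule behind dAA-CBR, the parity of a longest alternating chain, is known in learning theory (Helmbold, Sloan, and Warmuth 1990). What we add about it is its non-monotonicity analysis, its argumentative form and its place in the classification. Proofs not given in the main text are in the appendix.

## 2 Motivating illustration

We start with a small example, built on the casebase that Paulino-Passos and Toni (2021) used to refute cautious monotonicity.

**Example 1 (Loss of nearest cases).** A lender decides whether an application needs a review ($+$) or not ($-$, the default). Irregular income ($a$) has led to a review, except with a guarantor ($b$). A missed payment ($c$) has led to a review, except when it was later settled ($e$). The casebase is
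$$D_0=\{(\{a\},+),\ (\{c\},+),\ (\{a,b\},-),\ (\{c,e\},-)\}.$$
AA-CBR$_\succeq$ and cAA-CBR$_\succeq$ both predict $+$ for $\{a,b,c\}$ and $\{a,c,e\}$, and $-$ for $N=\{a,b,c,e\}$. Suppose that the first two applications arrive and are decided as predicted, giving
$$D_1=D_0\cup\{(\{a,b,c\},+),\ (\{a,c,e\},+)\}.$$
AA-CBR$_\succeq$ now predicts $+$ for $N$, although it has been told nothing that it did not expect. cAA-CBR$_\succeq$ discards the two additions and still predicts $-$. But those additions are the only nearest cases to $N$, and both say $+$.

**Example 2 (Counting exceptions).** In $D_0$, the cases $\{a\}$ and $\{c\}$ are exceptions to the default; give them level 1. The other two are exceptions to exceptions; give them level 2. Now let a relevant case of highest level decide. All three new applications receive $-$, and recording these decisions changes nothing. If the lender instead decides as in $D_1$, the two additions are real news. They receive level 3, and $N$ receives $+$, in agreement with its nearest cases.

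## 3 Preliminaries

**Abstract argumentation.** An *argumentation framework (AF)* consists of a set of arguments and an attack relation $\leadsto$ on it (Dung 1995). Our AFs are finite. A set *defends* an argument if it attacks each attacker of that argument. The *grounded extension* $\mathbb G$ is the least set containing every argument that it defends. No member of $\mathbb G$ attacks a member of $\mathbb G$.

**Casebases and classifiers.** Let $(X,\preceq)$ be a partial order of *characterisations* with least element $\bot$. Let $Y$ be a finite set of *outcomes* with a default $\delta\in Y$. A *casebase* is a finite set $D\subseteq X\times Y$, and we write a case as $\alpha=(\alpha_C,\alpha_o)$. The casebase is *coherent* if no characterisation occurs with two outcomes. A case $\alpha$ is *relevant* to $x$ if $\alpha_C\preceq x$.

A *classifier* $\mathbb C$ assigns an outcome $\mathbb C(D,x)$ to every casebase $D$ and every $x\in X$. It is *local* if deleting the cases not relevant to $x$ never changes $\mathbb C(D,x)$. It *fits coherent casebases* if $\mathbb C(D,x)=y$ whenever $D$ is coherent and $(x,y)\in D$.

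**Non-monotonicity properties.** Following Paulino-Passos and Toni (2021), write $D\vdash(x,y)$ if $\mathbb C(D,x)=y$, and $D\vdash\neg(x,y)$ otherwise. Below, $\alpha$ ranges over cases and $\varphi$ over cases and their negations. The classifier satisfies:

1. *cautious monotonicity*, if $D\vdash\alpha$ and $D\vdash\varphi$ imply $D\cup\{\alpha\}\vdash\varphi$;
2. *cut*, if $D\vdash\alpha$ and $D\cup\{\alpha\}\vdash\varphi$ imply $D\vdash\varphi$;
3. *cumulativity*, if it satisfies 1 and 2;
4. *rational monotonicity*, if $D\vdash\varphi$ and $D\nvdash\neg\alpha$ imply $D\cup\{\alpha\}\vdash\varphi$;
5. *Loop* (after Kraus, Lehmann, and Magidor 1990), if casebases $B_0,\dots,B_{n-1}$ yield identical predictions whenever each $B_i$ infers every member of $B_{i+1}$, with indices modulo $n$.

Since each $x$ receives exactly one outcome, properties 1–4 are equivalent (Paulino-Passos and Toni 2021, Section 5). Each says that
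$$\mathbb C\big(D\cup\{(x,\mathbb C(D,x))\},\,x'\big)=\mathbb C(D,x')\qquad\text{for all }D,x,x'.\tag{CM}$$

## 4 Abstract argumentation for case-based reasoning

We recall the two earlier models. Except in Section 5 and its proofs, we take $Y=\{-,+\}$ and $\delta=-$.

**Definition 3 (Cocarascu et al. 2020; Paulino-Passos and Toni 2021).** The AF mined from $D$ and $x$ has as arguments the cases in $D$, the *default argument* $(\bot,-)$, and the *new case* $(x,?)$. The new case is unattacked, and attacks the cases not relevant to $x$. For $\alpha,\beta\in D\cup\{(\bot,-)\}$, we have $\alpha\leadsto\beta$ iff

1. $\alpha_o\ne\beta_o$,
2. $\alpha_C\succeq\beta_C$, and
3. no $\gamma\in D\cup\{(\bot,-)\}$ has $\gamma_o=\alpha_o$ and $\alpha_C\succ\gamma_C\succ\beta_C$.

AA-CBR$_\succeq(D,x)$ is $-$ if the default argument is in $\mathbb G$, and $+$ otherwise.

**Definition 4 (Paulino-Passos and Toni 2021).** Go through $D$ from less to more specific cases. Retain $(z,y)$ iff AA-CBR$_\succeq$, applied to the retained cases strictly below $z$, does not predict $y$ for $z$. Then cAA-CBR$_\succeq$ is AA-CBR$_\succeq$ applied to the retained cases.

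Let $X_D$ consist of $\bot$ and the characterisations occurring in $D$. For $z\in X_D$ put $\lambda_D(z)=\{y:(z,y)\in D\}$, except that $\lambda_D(\bot)=\{\delta\}$ if $D$ has no case at $\bot$. Put
$$P(D,x)=\{z\in X_D: z\preceq x\}.$$

**Definition 5.** The maximal elements of $P(D,x)$ are *nearest* to $x$. A classifier *follows nearest cases* if, for all $D$ and $x$, we have $\mathbb C(D,x)\in\lambda_D(z)$ for some $z$ nearest to $x$.

This definition makes sense for any $Y$. For two outcomes it says precisely that unanimous nearest cases decide. AA-CBR$_\succeq$ satisfies it for coherent $D$ (Paulino-Passos and Toni 2020, Theorem 7).

## 5 Non-monotonicity analysis of structural classifiers

In this section $Y$ is any finite set, and casebases may be incoherent.

**Definition 6.** A *diagram* is a finite partial order $P$ with a least element, its *root*, in which every element $p$ has a nonempty label $\lambda(p)\subseteq Y$. A *rule* is a function $F$ from diagrams to $Y$ that is invariant under label-preserving order isomorphisms. It defines the classifier
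$$\mathbb C_F(D,x)=F(P(D,x)),$$
where $P(D,x)$ is labelled by $\lambda_D$. Classifiers of this form are *structural*.

Structural classifiers are local. AA-CBR$_\succeq$ is structural, because irrelevant cases are defeated by the new case and do not affect the attacks between relevant ones. Hence cAA-CBR$_\succeq$ is structural too.

We write $P_{\le p}$ and $P_{<p}$ for the sets of elements below and strictly below $p$. Any subset containing the root is regarded as a diagram. The next definition applies the filtering idea of Definition 4 to an arbitrary rule.

**Definition 7.** The *reduct* $P^G$ of a diagram $P$ under a rule $G$ is defined by recursion along the order. It contains the root, and it contains another element $p$ iff
$$\lambda(p)\neq\{G(P^G\cap P_{<p})\}.$$
The rule $cG$ is given by $cG(P)=G(P^G)$.

A *type* is an isomorphism class of diagrams that have a greatest element, the *top*. The type of an element $p\in P$ is the class $\tau_P(p)$ of $P_{\le p}$. We write $s\sqsubset t$ if $s$ is the type of an element of $t$ other than its top. This is a strict partial order on types.

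**Definition 8.** A *priority* $\pi=(\lhd,v)$ consists of a strict linear order $\lhd$ on types that extends $\sqsubset$, and a *verdict* $v(t)$ chosen from the top label of each type $t$. Put
$$G_\pi(P)=v\big(\max\nolimits_\lhd\{\tau_P(p):p\in P\}\big).$$
The classifier defined by the rule $cG_\pi$ is a *priority classifier*.

Thus a priority classifier drops the unsurprising cases and obeys the remaining relevant case whose type ranks highest. The ranking is the same for all casebases and new cases. For example, types may be ranked by size, with ties broken in a fixed way. The verdict involves a choice only when the top carries conflicting outcomes.

Call $X$ *universal* if every finite partial order with a least element has an order embedding into $X$ sending that element to $\bot$. The finite subsets of an infinite set of features are universal: represent $p$ by the set of non-root elements $q\le p$.

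**Theorem 9.**

1. On every $X$, every priority classifier is cautiously monotonic and follows nearest cases.
2. If $X$ is universal, every structural classifier that is cautiously monotonic and follows nearest cases is a priority classifier.

Part 2 is the substantial direction, since a structural classifier could in principle count cases or evaluate an elaborate debate. We first show that the two requirements force a single nearest case to dominate. By duplicating the casebase, we then show that dominance can be read off from types alone and has no cycles.

**Corollary 10.** Let $X$ be universal, and consider the structural, cautiously monotonic classifiers that follow nearest cases.

1. For each of them, and all $D$ and $x$, some $z$ nearest to $x$ satisfies $\mathbb C(D,u)=\mathbb C(D,x)$ for all $u$ with $z\preceq u\preceq x$.
2. For two outcomes, there are continuum many of them.

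Loop needs weaker assumptions.

**Theorem 11.** On every $X$, a local, cautiously monotonic classifier that fits coherent casebases satisfies Loop. In particular, all priority classifiers satisfy Loop, and so does cAA-CBR$_\succeq$.

## 6 Nearest cases in cAA-CBR$_\succeq$

We return to two outcomes, and show that the failure in Example 1 cannot be avoided by a better choice of the cases to retain.

**Definition 12.** A classifier is *order-based* if every casebase $D$ has an AF, on the default argument and a subset of $D$, such that:

- all its attacks satisfy conditions 1 and 2 of Definition 3;
- for every $x$, the prediction is obtained by adding the new case $(x,?)$ and testing the default argument as in Definition 3.

Both AA-CBR$_\succeq$ and cAA-CBR$_\succeq$ are order-based.

**Theorem 13.** Let $X=2^{\{a,b,c,e\}}$, ordered by inclusion. Suppose that $\mathbb C$ is cautiously monotonic and follows nearest cases on coherent casebases. Then $\mathbb C(D_0,\{a,b,c\})=-$ or $\mathbb C(D_0,\{a,c,e\})=-$, and $\mathbb C$ is not order-based. In particular, cAA-CBR$_\succeq$ does not follow nearest cases, even on coherent casebases.

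*Proof.* We use $D_0$, $D_1$ and $N$ from Example 1. The nearest cases to $N$ all have outcome $-$ in $D_0$, and all have outcome $+$ in $D_1$. So $\mathbb C(D_0,N)\ne\mathbb C(D_1,N)$. If $D_0$ predicted $+$ for both $\{a,b,c\}$ and $\{a,c,e\}$, two applications of (CM) would make these outcomes equal. This proves the first claim.

Suppose that $\mathbb C$ is order-based, and consider its AF for $D_0$. The nearest case gives $\mathbb C(D_0,\{c\})=+$. Hence $(\{c\},+)$ is in the AF and attacks the default argument, since otherwise the new case $(\{c\},?)$ would defend the default.

The only past case that can attack $(\{c\},+)$ is $(\{c,e\},-)$, which is not relevant to $\{a,b,c\}$. For that new case, therefore, $(\{c\},+)\in\mathbb G$ and the prediction is $+$. The symmetric argument gives $+$ for $\{a,c,e\}$. This contradicts the first claim. ∎

## 7 A cumulative AA-CBR that follows nearest cases

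We now formalise Example 2, for an arbitrary $X$. Let $o_k$ be $-$ for even $k$ and $+$ for odd $k$.

**Definition 14.** An *alternating chain* of length $k\ge0$ in $D$ is a sequence $x_1\prec\dots\prec x_k$ with $(x_i,o_i)\in D$ for all $i$. The *depth* $h_D(x)$ is the greatest length of such a chain with all members $\preceq x$. The *strict depth* $h^-_D(x)$ is defined likewise with $\prec x$. We put
$$\text{dAA-CBR}(D,x)=o_{h_D(x)}.$$

**Concise dataset.** The following notions are relative to a classifier. Here we apply them to dAA-CBR.

**Definition 15 (Paulino-Passos and Toni 2021).** A case $\alpha$ is *surprising* w.r.t. $S$ if $S\setminus\{\alpha\}\nvdash\alpha$, and *sufficient* w.r.t. $S$ if $S\cup\{\alpha\}\vdash\alpha$. A set $S\subseteq D$ is a *concise* subset of $D$ if it consists of exactly those cases of $D$ that are surprising and sufficient w.r.t. $S$.

Define
$$D^*=\{(x,y)\in D:\ y=o_{h^-_D(x)+1}\},$$
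and give each $(x,y)\in D^*$ the *level* $h_D(x)$.

**Uniqueness and algorithm.** The set $D^*$ can be found in one pass.

> **Algorithm 1.** List the characterisations of $D$ in an order extending $\preceq$, and set $K=\varnothing$. For each $z$ in turn:
>
> 1. let $\ell$ be the greatest level of a case of $K$ strictly below $z$, or $0$ if there is none;
> 2. if $(z,o_{\ell+1})\in D$, add it to $K$ with level $\ell+1$.
>
> Return $K$.

**Theorem 16.** Let $D$ be any casebase. Relative to dAA-CBR:

1. $D^*$ is the unique concise subset of $D$, and it is coherent.
2. $D^*$ yields the same predictions as $D$, and is contained in every casebase that does so.
3. Algorithm 1 computes $D^*$ and its levels in $O(|D|^2)$ steps, counting each order comparison as one step.

**The argumentation framework.** We keep the notion of relevance, and compare past cases by level.

**Definition 17.** The arguments of $dAF(D,x)$ are the cases in $D^*$, the default argument (of level $0$), and the new case. The new case is unattacked, and attacks the cases not relevant to $x$. Among the other arguments, $\alpha\leadsto\beta$ iff the level of $\alpha$ exceeds that of $\beta$ by one.

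No level is skipped (Lemma 25). So these are just the attacks that conditions 1–3 of Definition 3 produce when levels take the place of characterisations. Recall that a *spike* is a past case in an AF with no path to the default argument.

**Theorem 18.** The framework $dAF(D,x)$ is acyclic and has no spikes. If dAA-CBR$(D,x)=-$, its grounded extension contains the default argument. Otherwise its grounded extension attacks the default argument.

We can now state the strengthening of the main theorem of Paulino-Passos and Toni (2021).

**Theorem 19.** On every partial order with a least element, and for all casebases with two outcomes, dAA-CBR follows nearest cases and satisfies cautious monotonicity, cut, cumulativity, rational monotonicity and Loop. It is structural.

Thus, on coherent casebases, any two of the following can be combined: being order-based, being cautiously monotonic, and following nearest cases. By Theorem 13, the three together cannot in general.

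**Incoherence.** Of two cases $(z,+)$ and $(z,-)$, exactly one enters $D^*$, namely the one that the less specific cases do not predict. This is also the policy of cAA-CBR$_\succeq$. For example, $\{(\{a\},+),(\{a,b\},-),(\{a,b\},+)\}$ has no concise subset relative to AA-CBR$_\succeq$ (Paulino-Passos and Toni 2021). Relative to dAA-CBR, its first two cases form one.

**Why this priority classifier.** Two facts distinguish dAA-CBR among the classifiers of Theorem 9. Call $D$ *tree-like* if $P(D,z)$ is a chain for every $z\in X_D$. For $g:X\to Y$, let $r_g(x)$ be the supremum of the lengths of sequences $x_1\prec\dots\prec x_k\preceq x$ with $g(x_i)=o_i$ for all $i$. It counts how often the prediction can reverse, starting from the default, as the facts of $x$ are disclosed.

**Theorem 20.** Let $D$ be coherent.

1. If $X$ is universal and $D$ is tree-like, then every structural, cautiously monotonic classifier that follows nearest cases agrees with dAA-CBR on $D$.
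2. On every $X$, each $g:X\to Y$ that agrees with the cases of $D$ satisfies $r_g\ge h_D$. Equality holds everywhere iff $g=\text{dAA-CBR}(D,\cdot)$.

The difference in reversals can be arbitrarily large. Take the cases $(\{a_i\},+)$ and $(\{a_i,b_i\},-)$ for $1\le i\le n$. cAA-CBR$_\succeq$ retains them all, and reverses its prediction $2n$ times as the features $a_1,b_1,\dots,a_n,b_n$ are disclosed in that order. dAA-CBR reverses at most twice, in any order.

## 8 Case study

Paulino-Passos and Toni (2021, Section 8) derive from U.S. Trade Secrets cases an AF with eight past cases. We take those eight as a casebase $T$, writing factors by their numbers.

- Won by the plaintiff ($\Pi$): $\{15,26\}$, $\{21\}$, $\{18\}$, $\{4,6,12\}$.
- Won by the defendant ($\Delta$, the default): $\{1,19,21,23\}$, $\{1,10,18,19\}$, $\{18,19,27\}$, $\{4,6,10,11,12,20\}$.

The first four have level 1 and the others level 2. Their study considers the new cases $N_1=\{1,18,19,21,23\}$ and $N_2=\{1,10,18,19,21,23\}$. We add $N_3=\{1,10,18,19,21\}$. From $T$, the two earlier models predict $\Pi$ for $N_1$ and $N_3$, while dAA-CBR predicts $\Delta$. The predictions for $N_2$ are as follows.

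| Casebase | AA-CBR$_\succeq$ | cAA-CBR$_\succeq$ | dAA-CBR |
|---|---|---|---|
| $T$ | $\Delta$ | $\Delta$ | $\Delta$ |
| $T$ with the model's own predictions for $N_1,N_3$ | $\Pi$ | $\Delta$ | $\Delta$ |
| $T\cup\{(N_1,\Pi),(N_3,\Pi)\}$ | $\Pi$ | $\Delta$ | $\Pi$ |

Cautious monotonicity requires the first two rows to agree. In the third row the nearest cases are $N_1$ and $N_3$, so following them requires $\Pi$. Of the three models, only dAA-CBR meets both requirements.

## 9 Related work and discussion

The closest work is that of Paulino-Passos and Toni (2020; 2021). We take from it the reading of classifiers as inference relations, the removal of unsurprising cases, the notion of concision and the casebase $D_0$. Their nearest-case theorem generalises a result of Čyras, Satoh, and Toni (2016) about a unique nearest case. It is the general form that cAA-CBR$_\succeq$ loses.

Among later variants, Gould et al. (2024) establish a nearest-case property in the presence of preferences. Gould, de Olim Gaul, and Toni (2025) remove spikes by adding supports. Their model coincides with AA-CBR$_\succeq$ on $D_0$, so by Theorem 13 it cannot meet both requirements. Amgoud and Beuselinck (2022) find conflicts between similarity-based principles for CBR and postulates of non-monotonic reasoning. Theorem 19 shows that the order-theoretic principle studied here is compatible with the postulates of Section 3.

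Counting alternations along chains goes back to Markov (1958). On coherent casebases, the predictions of dAA-CBR are those of the nested-difference construction of Helmbold, Sloan, and Warmuth (1990) applied to upward closed sets. Theorem 20(2) is a pointwise form of the familiar minimality of that construction, included for comparison.

For a fixed casebase, a priority classifier is a decision list (Rivest 1987). Theorem 9 is in the spirit of the representation of rational consequence by ranked models (Lehmann and Magidor 1992), although it ranks types of precedents rather than worlds. The last step of its proof, extending an acyclic relation of observed comparisons to a linear order, is standard in revealed preference theory (Richter 1966).

Meeting both requirements has a cost. In Example 2, the guarantor also overrides the missed payment, to which it may be unrelated. This resembles the *drowning* effect (Benferhat et al. 1993) of System Z (Pearl 1990), whose ranks are analogous to our levels. By Theorem 13, every classifier meeting both requirements shows this effect on at least one of two symmetric cases. An application in which each exception must answer only its own rule therefore has to give up one of the requirements.

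## 10 Conclusion

We have shown that AA-CBR can be made cautiously monotonic while still following nearest cases, and that this is in general impossible for order-based variants. On universal domains we have described all structural classifiers with both properties.

The classification does not cover classifiers that use more than the order of the cases, such as feature weights, and we do not claim its second part for a fixed finite domain. Those settings, and an empirical comparison of predictive accuracy, remain for future work.

## References

Amgoud, L., and Beuselinck, V. 2022. Towards a principle-based approach for case-based reasoning. In *SUM 2022*.

Benferhat, S.; Cayrol, C.; Dubois, D.; Lang, J.; and Prade, H. 1993. Inconsistency management and prioritized syntax-based entailment. In *IJCAI 1993*.

Cocarascu, O.; Stylianou, A.; Čyras, K.; and Toni, F. 2020. Data-empowered argumentation for dialectically explainable predictions. In *ECAI 2020*, 2449–2456.

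Čyras, K.; Satoh, K.; and Toni, F. 2016. Abstract argumentation for case-based reasoning. In *KR 2016*, 549–552.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2):321–357.

Gould, A.; de Olim Gaul, G.; and Toni, F. 2025. Supported abstract argumentation for case-based reasoning. arXiv:2507.04994.

Gould, A.; Paulino-Passos, G.; Dadhania, S.; Williams, M.; and Toni, F. 2024. Preference-based abstract argumentation for case-based reasoning. In *KR 2024*, 394–404.

Helmbold, D.; Sloan, R.; and Warmuth, M. K. 1990. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5:165–196.

Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44:167–207.

Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? *Artificial Intelligence* 55(1):1–60.

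Markov, A. A. 1958. On the inversion complexity of a system of functions. *Journal of the ACM* 5(4):331–334.

Paulino-Passos, G., and Toni, F. 2020. Cautious monotonicity in case-based reasoning with abstract argumentation. arXiv:2007.05284.

Paulino-Passos, G., and Toni, F. 2021. Monotonicity and noise-tolerance in case-based reasoning with abstract argumentation. In *KR 2021*, 508–518. With appendix: arXiv:2107.06413.

Pearl, J. 1990. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *TARK 1990*.

Richter, M. K. 1966. Revealed preference theory. *Econometrica* 34(3):635–645.

Rivest, R. L. 1987. Learning decision lists. *Machine Learning* 2:229–246.

Szpilrajn, E. 1930. Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae* 16:386–389.

## A Proofs of theorems

### A.1 Proof of Theorem 9

**From classifiers to rules.** A *down-set* of a diagram is a nonempty downward closed subset. Given a rule $F$, a non-root element $p\in P$ is *redundant* if $\lambda(p)=\{F(P_{<p})\}$. We call $F$:

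- *stable*, if $F(P\setminus\{p\})=F(P)$ whenever $p$ is redundant;
- *anchored*, if $F(P)$ always belongs to the label of some maximal element of $P$.

**Lemma 21.** If $F$ is stable and anchored, then $\mathbb C_F$ is cautiously monotonic and follows nearest cases. If $X$ is universal, the converse holds.

*Proof.* Let $F$ be stable and anchored. Then $\mathbb C_F$ follows nearest cases by definition. To check (CM), put $y=\mathbb C_F(D,x)$ and $D'=D\cup\{(x,y)\}$.

If $x\in X_D$, then $x$ is the top of $P(D,x)$, so $y\in\lambda_D(x)$. Hence $X_{D'}=X_D$ and $\lambda_{D'}=\lambda_D$, and no prediction changes.

Suppose $x\notin X_D$. If $x\not\preceq x'$, the diagram for $x'$ is unchanged. Otherwise $P(D',x')$ is $P(D,x')$ with one extra element $x$, labelled $\{y\}$, and the elements strictly below $x$ form $P(D,x)$. So $x$ is redundant, and stability gives (CM).

For the converse, take a diagram $P$, adjoin a new greatest element $\top$, and identify the result with its image under an embedding into $X$ sending the root to $\bot$. Let $D=\{(p,y):p\in P,\ y\in\lambda(p)\}$. Then $P(D,\top)=P$, so $F$ is anchored.

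Let $p$ be redundant, with label $\{y\}$, and put $E=D\setminus\{(p,y)\}$. Then $P(E,p)=P_{<p}$, so $\mathbb C_F(E,p)=y$. By (CM),
$$F(P)=\mathbb C_F(D,\top)=\mathbb C_F(E,\top)=F(P\setminus\{p\}).\qquad∎$$

**Reducts.** The test for membership in $P^G$ looks only at an element's label and the retained elements below it. Induction along the order therefore gives:

- (R1) if $S$ is a down-set of $P$, then $S^G=S\cap P^G$;
- (R2) if $p\in P\setminus P^G$, then $(P\setminus\{p\})^G=P^G$.

**Lemma 22.** For every rule $G$, the rule $cG$ is stable. Every stable rule $F$ equals $cF$.

*Proof.* If $p$ is redundant for $cG$, then (R1) gives $\lambda(p)=\{G(P^G\cap P_{<p})\}$. So $p\notin P^G$, and (R2) gives $cG(P\setminus\{p\})=cG(P)$.

Let $F$ be stable. We show $F(P)=cF(P)$ by induction on $|P|$. This is immediate if $P^F=P$. Otherwise choose $p$ minimal in $P\setminus P^F$. Then $P_{<p}\subseteq P^F$, so $p$ is redundant for $F$. Stability, the induction hypothesis and (R2) give
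$$F(P)=F(P\setminus\{p\})=cF(P\setminus\{p\})=cF(P).\qquad∎$$

*Proof of Theorem 9(1).* Put $G=G_\pi$. By Lemmas 21 and 22, it suffices to show that $cG$ is anchored.

Let $Q=P^G$, let $k\in Q$ have the $\lhd$-greatest type $\tau_Q(k)$, and let $m\ge k$ be maximal in $P$.

If $m\in Q$, then $m=k$, since otherwise $\tau_Q(k)\sqsubset\tau_Q(m)$. Hence $cG(P)=v(\tau_Q(m))\in\lambda(m)$.

If $m\notin Q$, then $Q\cap P_{<m}$ is a down-set of $Q$ containing $k$. Passing to a down-set preserves the types of its elements, so $G(Q\cap P_{<m})=G(Q)$. Since $m$ was dropped, $\lambda(m)=\{G(Q)\}=\{cG(P)\}$. ∎

**A dominant case.** For the rest of this subsection, let $F$ be stable and anchored.

**Lemma 23.** Every diagram $P$ has a maximal element $k$ such that $F(S)=F(P)$ for all down-sets $S$ containing $k$.

*Proof.* Suppose not. For each maximal element $k$, choose a down-set $S_k\ni k$ with $F(S_k)\ne F(P)$. Form $P'$ by adding, for each such $k$, a new element $q_k$ labelled $\{F(S_k)\}$. It lies strictly above exactly the elements of $S_k$, and strictly below nothing.

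Each $q_k$ is redundant, and remains so when other new elements are deleted. Stability gives $F(P')=F(P)$. But the maximal elements of $P'$ are exactly the $q_k$, and none has $F(P)$ in its label. This contradicts anchoring. ∎

**Duplicating the casebase.** For diagrams with equal root labels, let $P\vee Q$ be their disjoint union with the roots identified. This operation preserves the type of every element. Up to isomorphism, it is also defined on types.

**Lemma 24.** Every diagram $P$ has a maximal element $k$ such that, for all $p\in P$,
$$F(P)=F(\tau_P(k))=F\big(\tau_P(k)\vee\tau_P(p)\big).$$

*Proof.* Apply Lemma 23 to $P\vee P$. By symmetry we may assume that the resulting element $k$ lies in the first copy, where it is maximal. Each of the following is a down-set of $P\vee P$ containing $k$:

- the first copy of $P$;
- the set $P_{\le k}$ in the first copy;
- the union of that set with $P_{\le p}$ in the second copy.

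So $F$ takes the same value on all three. ∎

*Proof of Theorem 9(2).* By Lemma 21, the classifier is $\mathbb C_F$ for a stable and anchored $F$. Define $v(t)=F(t)$ for each type $t$. By anchoring, this belongs to the top label of $t$.

Say that $s$ *overrides* $t$ if they have equal root labels, $v(s)\ne v(t)$, and $F(s\vee t)=v(s)$. Write $s\gg t$ if $s$ overrides $t$ or $t\sqsubset s$.

We claim that $\gg$ is acyclic. Otherwise, let $U$ be the finite set of types on a cycle. They all have the same root label, and $|U|\ge2$ because $\gg$ is irreflexive. Let $P$ be obtained by joining with $\vee$ the $\sqsubset$-maximal members of $U$. Then every member of $U$ is the type of some element of $P$.

The one-element type with the given root label is $\sqsubset$ every other type with that root label, so it is not among the types joined. Hence the maximal elements of $P$ are the tops of the types joined. Take $k$ from Lemma 24. Then $s=\tau_P(k)$ is a $\sqsubset$-maximal member of $U$, and
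$$F(s\vee u)=v(s)\qquad\text{for all }u\in U.$$
So no $u\in U$ overrides $s$, and none satisfies $s\sqsubset u$. This is impossible, since $s$ has a predecessor on the cycle. The claim follows.

The transitive closure of $\gg$ is thus a strict partial order. Every strict partial order has a linear extension (Szpilrajn 1930), so there is a strict linear order $\lhd$ with $t\lhd s$ whenever $s\gg t$. Then $\pi=(\lhd,v)$ is a priority.

Now let $P$ be any diagram, and take $k$ from Lemma 24. The type $\tau_P(k)$ has verdict $F(P)$, and overrides every type occurring in $P$ that has a different verdict. So the $\lhd$-greatest type occurring in $P$ has verdict $F(P)$. Hence $F=G_\pi$, and Lemma 22 gives $F=cF=cG_\pi$. ∎

### A.2 Proof of Corollary 10

For part 1, the rule is stable and anchored by Lemma 21. Apply Lemma 23 to $P(D,x)$ to obtain $z$. If $z\preceq u\preceq x$, then $P(D,u)$ is a down-set of $P(D,x)$ containing $z$, so the two predictions agree.

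For part 2, there are countably many diagrams up to isomorphism, and so at most continuum many rules. For the lower bound we use singleton labels. Let $e_0$, $e_1$ and $t$ be the chains labelled $(-)$, $(-,+)$ and $(-,+,-,+)$ from the root upwards. For $n\ge1$, let $s_n$ have a root labelled $-$, then $n$ pairwise incomparable elements labelled $+$, then a top labelled $-$.

Given $A\subseteq\{2,3,\dots\}$, rank the types in increasing order as
$$e_0,\ e_1,\ s_1,\ (s_n)_{n\ge2,\,n\notin A},\ t,\ (s_n)_{n\in A},$$
followed by all other types by size, with ties broken arbitrarily. This extends $\sqsubset$, so with any verdicts it is a priority.

In $s_n\vee t$, each non-root element has the outcome opposite to the value of $G_\pi$ on the elements below it, so the reduct drops nothing. For $n\ge2$, the outcome on this diagram is therefore $-$ iff $n\in A$. On a universal domain every diagram has the form $P(D,x)$. Hence different sets $A$ give different classifiers. ∎

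### A.3 Proof of Theorem 11

Let $B_0,\dots,B_{n-1}$ be as in the definition of Loop, and put $f_i=\mathbb C(B_i,\cdot)$. Each $B_i$ is contained in the graph of $f_{i-1}$. It is therefore coherent, and so is also contained in the graph of $f_i$.

Put $Z=\bigcup_iX_{B_i}$. By repeated use of (CM), the casebase $\{(z,f_i(z)):z\in Z\}$ yields the predictions $f_i$. It therefore suffices to show that the $f_i$ agree on $Z$.

Suppose not, and let $z\in Z$ be minimal among the points of disagreement. Put
$$E=\{(u,f_0(u)):u\in Z,\ u\prec z\},\qquad y=\mathbb C(E,z).$$
By minimality, every $B_i$ infers all of $E$. By (CM), $B_i\cup E$ then yields the predictions $f_i$. If $B_i$ has no case at $z$, the cases of $B_i\cup E$ relevant to $z$ are exactly those of $E$, and locality gives $f_i(z)=y$.

Some $j$ has $f_j(z)=y'\ne y$. So $B_j$ has a case at $z$, which must be $(z,y')$. This gives $f_{j-1}(z)=y'$. Repeating the step around the loop gives $f_i(z)=y'$ for all $i$, a contradiction.

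Priority classifiers are local and cautiously monotonic. They fit coherent casebases because they follow nearest cases.

The classifier cAA-CBR$_\succeq$ is local, and is cautiously monotonic by Paulino-Passos and Toni (2021). Let $(z,y)$ belong to a coherent casebase. If it is discarded, then $y$ is predicted at $z$ by Definition 4 and locality. If it is retained, it is the only nearest retained case to $z$, so AA-CBR$_\succeq$ predicts $y$. Hence cAA-CBR$_\succeq$ fits coherent casebases. ∎

### A.4 Proof of Theorem 16

**Depth.** By definition $h_D$ is monotone, and $h^-_D(x)=\max_{z\prec x}h_D(z)$, where the empty maximum is $0$.

**Lemma 25.** For every casebase $D$ and every $x$:

1. With $\ell=h^-_D(x)$, we have $h_D(x)=\ell+1$ if $(x,o_{\ell+1})\in D$, and $h_D(x)=\ell$ otherwise.
2. If $h_D(x)=k$, there is an alternating chain $x_1\prec\dots\prec x_k\preceq x$ in $D^*$ with $h_D(x_i)=i$ for all $i$. Hence $h_{D^*}=h_D$ and $h^-_{D^*}=h^-_D$.
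3. For $f=\text{dAA-CBR}(D,\cdot)$, we have $r_f=h_D$.

*Proof.* 1. A chain with members $\preceq x$ can contain $x$ only as its last member. So $\ell\le h_D(x)\le\ell+1$, and a chain of length $\ell+1$ must end with the case $(x,o_{\ell+1})$. Conversely, that case extends any chain of length $\ell$ strictly below $x$.

2. We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$, choose a minimal $z\in X_D$ with $z\preceq x$ and $h_D(z)=k$. Such elements exist, since the last member of a longest chain is one.

We have $h^-_D(z)<k$, as otherwise the last member of a chain of length $k$ strictly below $z$ would contradict minimality. By part 1, $h^-_D(z)=k-1$ and $(z,o_k)\in D$, so $(z,o_k)\in D^*$. If $k=1$ we are done. Otherwise apply the induction hypothesis to some $z'\prec z$ of depth $k-1$, and append $z$.

3. Suppose $x_1\prec\dots\prec x_k\preceq x$ and $f(x_i)=o_i$ for all $i$. The numbers $h_D(x_i)$ are nondecreasing and have the parity of $i$, so $h_D(x_i)\ge i$. Thus $r_f(x)\le h_D(x)$. The chain from part 2 gives the reverse inequality. ∎

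*Proof of Theorem 16.* 1. Fix a casebase $S$ and a characterisation $x$, and put $\ell=h^-_S(x)$. Adding or removing cases at $x$ does not change $\ell$. By Lemma 25(1), the prediction at $x$ is $o_{\ell+1}$ exactly when $(x,o_{\ell+1})$ is present. That case is therefore surprising and sufficient. The presence of $(x,o_\ell)$ does not affect the prediction at $x$, so this other case cannot be both.

Hence $S\subseteq D$ is concise iff
$$S=\{(x,y)\in D:\ y=o_{h^-_S(x)+1}\}.$$
By Lemma 25(2), $D^*$ solves this equation. If two solutions differed, take a minimal characterisation at which they differ. Their strict depths there would be equal, so the equation would make them agree there, a contradiction. Finally, $D^*$ is coherent because its definition determines $y$ from $x$.

2. The predictions agree by Lemma 25(2). If $E$ yields the same predictions as $D$, then $h_E=h_D$ by Lemma 25(3). By Lemma 25(1),
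$$D^*=\{(x,o_{h_D(x)}):h_D(x)>h^-_D(x)\},$$
which depends only on $h_D$. So $D^*=E^*\subseteq E$.

3. By monotonicity and Lemma 25(2), $h^-_D(z)$ is the greatest level of a case of $D^*$ strictly below $z$, or $0$ if there is none. Correctness follows by induction along the list. Comparing all pairs, sorting topologically and running the loop each take $O(|D|^2)$ steps. ∎

### A.5 Proof of Theorem 18

The new case is unattacked, and all attacks by other arguments decrease the level, so the AF is acyclic. By Lemma 25(2), if a level occurs then all lower levels occur. The default is the only argument of level $0$, so every past case in the AF has a path to it.

Let $k=h_D(x)$. The new case is in $\mathbb G$ and attacks every irrelevant case. By monotonicity and Lemma 25(2), the levels of the relevant arguments, including the default, are exactly $0,\dots,k$.

We show by downward induction on $j$ that the relevant arguments of level $j$ are in $\mathbb G$ if $k-j$ is even, and are attacked by $\mathbb G$ if $k-j$ is odd.

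- If $k-j$ is even, every argument of level $j+1$ is attacked by $\mathbb G$, either because it is irrelevant or by the induction hypothesis. So $\mathbb G$ defends the relevant arguments of level $j$. This includes the base case $j=k$.
- If $k-j$ is odd, there is a relevant argument of level $j+1$. It is in $\mathbb G$ by the induction hypothesis, and it attacks all arguments of level $j$.

Taking $j=0$ proves the theorem. ∎

### A.6 Proof of Theorem 19

**Structurality.** The depth $h_D(x)$ is the greatest length of a chain $p_1<\dots<p_k$ in $P(D,x)$ with $o_i\in\lambda_D(p_i)$ for all $i$. Indeed, the only label that may fail to come from a case is $-$ at the root, and no such chain can use it. So the prediction is given by a rule.

**Nearest cases.** Let $k=h_D(x)$. If $k=0$, every label in $P(D,x)$ is $\{-\}$, and we are done. Otherwise let $x_k$ end a longest alternating chain with members $\preceq x$, and choose $z\succeq x_k$ nearest to $x$.

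If $z=x_k$, then $o_k\in\lambda_D(z)$. If $z\succ x_k$, then $D$ has a case at $z$. Its outcome cannot be $o_{k+1}$, since the chain could then be extended. So again $o_k\in\lambda_D(z)$.

**Cautious monotonicity.** Put $m=h_D(x)$ and $D'=D\cup\{(x,o_m)\}$. Clearly $h_{D'}\ge h_D$. Consider an alternating chain $x_1\prec\dots\prec x_k\preceq x'$ in $D'$ that is not one in $D$. It uses the added case at exactly one position $i$.

Its first $i-1$ members show that $m\ge i-1$. Since $o_m=o_i$, the numbers $m$ and $i$ have the same parity, so $m\ge i$. Replace the first $i$ members by an alternating chain of length $m$ in $D$ with members $\preceq x$. The result is an alternating chain in $D$ with members $\preceq x'$, of length $m+k-i\ge k$. Hence $h_{D'}=h_D$, which gives (CM).

Cut, cumulativity and rational monotonicity are equivalent to (CM). The classifier is local because it is structural, and it fits coherent casebases because it follows nearest cases. So Loop follows from Theorem 11. ∎

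### A.7 Proof of Theorem 20

1. By Theorems 9 and 19, both classifiers are priority classifiers. It suffices to show that, for $P=P(D,x)$, the value $cG_\pi(P)$ does not depend on $\pi$.

All labels of $P$ are singletons, and every non-root element has a unique immediate predecessor. On a chain with singleton labels, $G_\pi$ returns the outcome at the top, since $\lhd$ extends $\sqsubset$. By induction along the order, a non-root element is therefore retained iff its label differs from that of its immediate predecessor. Indeed, the greatest retained element strictly below it has the same label as that predecessor.

So the reduct is independent of $\pi$. The types occurring in it are chains with alternating labels and a common root label. As there are two outcomes, these types are linearly ordered by $\sqsubset$. Every priority therefore returns the outcome at the top of the longest one.

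2. Every alternating chain in $D$ is one of the sequences counted by $r_g$, so $r_g\ge h_D$. The function dAA-CBR$(D,\cdot)$ agrees with the cases of $D$ by Theorem 19, and attains equality by Lemma 25(3).

Conversely, suppose $r_g(x)=h_D(x)=k$. If $g(x)=o_{k+1}$, then $x$ is not the last member of a sequence witnessing $r_g(x)=k$, and can be appended to it. This is a contradiction. Hence $g(x)=o_k=\text{dAA-CBR}(D,x)$. ∎
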